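\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathbb K}
\newcommand{\Reg}{\mathscr R}
\newcommand{\jp}{\mathbf p}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Gap}{\textnormal{\textsc{Regret}}}

\begin{document}

\title{The Limit of the Stochastic View:\\ A Complexity Threshold for Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax duality writes the optimal regret of an online convex game as a supremum over stochastic processes. With $d$ outcomes and $T$ rounds, i.i.d.\ processes are known to attain this supremum to within a factor $O(d\log T)$. We show that this factor marks a threshold in computational complexity. For online linear optimization over an explicitly given polytope, approximating the optimal regret to within a factor of order $d^c\log T$ is $\NP$-complete for every $c\ge1$ and $\PSPACE$-complete for every $0<c<1$. Hence, unless $\PSPACE$ collapses to the polynomial hierarchy, no complexity measure computable in that hierarchy has a better exponent than the i.i.d.\ regret, and neither side of the game can always achieve a better exponent with a strategy of polynomial size. For players with black-box access to the loss we obtain an unconditional lower bound. The main proof combines an interactive proof system that stays sound when the prover fixes almost all of the verifier's coins with a convex loss that makes the adversary commit to the prover's messages.
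\end{abstract}

\section{Introduction}

Two hopes have guided much of the theory of online learning. One is that the optimal regret of an adversarial game can be read off from a statistical quantity, such as the behavior of empirical minimization on an i.i.d.\ sample. The other is that, when the corresponding offline problem is an easy convex program, some reasonable algorithm comes close to this optimal regret.

Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR} gave the first hope a precise form. They expressed the optimal regret as a supremum over joint distributions of the outcomes, and asked which kinds of distributions nearly attain it. Their method also bounds the regret without producing a player, which sharpens the second question. It led to sequential complexities \cite{RST}, to the universality of mirror descent for linear games \cite{SST}, and to a recipe for turning such bounds into algorithms \cite{RSS}.

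There is good evidence for both hopes when the number $d$ of outcomes is moderate. In binary classification on $d$ points, the Littlestone dimension \cite{Littlestone} exceeds the VC dimension by a factor of at most $O(\log d)$. For an arbitrary loss, Frongillo, Luo, Mehta and Schneider \cite{FLMS}, building on \cite{Dewasurendra}, recently proved that the i.i.d.\ regret is within a factor $O(d\log T)$ of the optimal regret for $T\ge d$. A very simple player achieves this factor: it responds optimally to a sample from a Dirichlet posterior. It is natural to expect that a finer complexity measure, or a player tailored to the loss, would reduce $d$ to something like $\log d$.

We show that, under standard assumptions, it cannot even be reduced to $d^{0.99}$. Approximating the optimal regret is $\NP$-complete at the factor $d\log T$ and $\PSPACE$-complete at every smaller power of $d$. This holds when the player's set is a polytope given by its inequalities and the $d$ linear losses are listed explicitly, so that the offline problem is a linear program. The level of hardness matters here. $\NP$-hardness would leave open that a good strategy exists and is merely hard to find. $\PSPACE$-hardness indicates that good strategies, for the player and for the adversary, have no efficient implementation at all.

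Earlier hardness results concern other regimes. Schaefer \cite{Schaefer} showed that the exact Littlestone dimension is $\PSPACE$-complete for classes given by circuits, where both the class and the domain may be exponentially large. For classes given as tables, the dimension is computable in quasi-polynomial time, and there are corresponding lower bounds \cite{FL,MR}. Hazan and Koren \cite{HK} showed that an optimization oracle does not make prediction with many experts efficient. For symmetric linear games, Gatmiry, Schneider and Jegelka \cite{GSJ} compute a nearly optimal regularizer in exponential time.

Our starting point is that the dual expression of \cite{AABR}, which alternates suprema and expectations, resembles a game against nature \cite{Papadimitriou}. Such games are $\PSPACE$-hard to approximate because of the power of interactive proofs \cite{LFKN,Shamir,CFLS}. Two obstacles prevent a direct reduction. First, the adversary chooses the distribution of its own coins, and fixing a coin costs it only the regret of that coin. We therefore need a proof system that remains sound however the prover fixes all but a few coins (Section~\ref{sec:protocol}). Second, the comparator is chosen in hindsight, so nothing obliges the adversary to send a message before it sees the next coin. We enforce this order through the loss (Section~\ref{sec:game}).

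Throughout, a \emph{game} consists of a compact convex set $\F$ of actions, a set $\Z$ of $d$ outcomes, and a loss $\ell:\Z\times\F\to[0,1]$ that is continuous and convex in the action. In round $t$ the player picks $f_t\in\F$, then sees $z_t\in\Z$ and pays $\ell(z_t,f_t)$. Our main theorem concerns the following special case.

\begin{center}
\fbox{\begin{minipage}{.9\textwidth}
{\bf Polyhedral Game}
\begin{itemize}\setlength{\itemsep}{-1pt}
\item $\F$ is a nonempty polytope, given by a list of rational linear inequalities.
\item The losses are $d$ linear functions from $\F$ to $[0,1]$, given by their rational coefficients.
\item The horizon $T$ is given in unary.
\end{itemize}
\end{minipage}}
\end{center}

Logarithms are natural unless a base is shown. We write $f_{<j}$ for the first $j-1$ coordinates of a vector, and set $\sign(0)=1$.

\section{A threshold for the minimax value}

The \emph{minimax regret} of a game is
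\[
\Reg_T=\min_{f_1}\max_{z_1}\cdots\min_{f_T}\max_{z_T}\left(\sum_{t=1}^T\ell(z_t,f_t)-\min_{f\in\F}\sum_{t=1}^T\ell(z_t,f)\right).
\]
Let $\Phi(p)=\min_f\E_{Z\sim p}\,\ell(Z,f)$. For a joint distribution $\jp$ of $Z_1,\dots,Z_T$, let $p_t$ be the law of $Z_t$ given the earlier outcomes, $\E_t$ the corresponding conditional expectation, and $\hat P_T$ the empirical distribution. The \emph{$\jp$-regret} is
\[
\Reg_T(\jp)=\E\left[\sum_{t=1}^T\Phi(p_t)-T\,\Phi(\hat P_T)\right].
\]

\begin{proposition}[Theorem 1 of \cite{AABR}]\label{prop:dual}
In every game, $\Reg_T=\sup_{\jp}\Reg_T(\jp)$.
\end{proposition}

We state approximation as a promise problem.

\begin{definition}
Fix $c>0$. An instance of $\Gap_c$ is a polyhedral game, its horizon $T$, and an integer $s\ge1$. The task is to distinguish
\[
\text{YES: }\ \Reg_T\ge 5000\,d^{\,c}\log(T+1)\cdot s\qquad\text{from}\qquad\text{NO: }\ \Reg_T\le s .
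\]
\end{definition}

\begin{theorem}\label{thm:main}
Under deterministic polynomial-time reductions, $\Gap_c$ is $\PSPACE$-complete for every $0<c<1$ and $\NP$-complete for every $c\ge1$. For $c<1$, hardness holds already for horizons $T\le d^{11}$.
\end{theorem}

We have not optimized the numbers $5000$ and $11$, and we do not determine the complexity at factors between $d^{1-o(1)}$ and $d\log T$. The theorem limits formulas, players and adversaries alike. Below, ``polynomial size'' refers to one fixed polynomial in the length of the description of the game and its horizon. The circuits may depend arbitrarily on the game.

\begin{corollary}\label{cor:main}
Fix $0<c<1$.
\begin{enumerate}
\item[(a)] Suppose a quantity $\Psi$, computable in polynomial time with an oracle in the polynomial hierarchy $\mathsf{PH}$, satisfies $\Psi\le\Reg_T+1\le d^c\Psi$ for all polyhedral games. Then $\PSPACE=\mathsf{PH}$.
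\item[(b)] Suppose every polyhedral game has a circuit of polynomial size that maps histories to actions and has regret at most $d^c(\Reg_T+1)$ on every sequence. Then $\PSPACE=\Sigma_2^p$.
\item[(c)] Suppose every polyhedral game has a distribution $\jp$ with $\Reg_T(\jp)+1\ge d^{-c}\Reg_T$ whose conditional probabilities are computed by a circuit of polynomial size. Then $\PSPACE=\mathsf{MA}$.
\end{enumerate}
\end{corollary}

Part (a) covers any measure that maximizes, over objects of polynomial size, an expectation that can be estimated by sampling. Up to an additive constant, the i.i.d.\ regret, the regret of product distributions and the worst-case Rademacher averages are all of this kind. Part (b) covers any efficiently implementable regularizer or relaxation, however costly it is to discover. By contrast, at the factor $O(d\log T)$, an i.i.d.\ adversary and a player solving one linear program per round suffice \cite{FLMS}.

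We prove the two membership claims in the next section. The hardness claims and the corollary are proved in Section~\ref{sec:hard}.

\section{First Steps}

\subsection{Basic tools}

The following three facts are standard. Their proofs are in the Appendix.

\begin{lemma}\label{lem:mart}
Let $\mathcal A$ be a finite set and $\eta>0$. For $\alpha\in\mathcal A$, let $X^\alpha_t$ be a function of $Z_1,\dots,Z_t$ with $|\eta X_t^\alpha|\le1$. Then
\[
\E\max_{\alpha\in\mathcal A}\sum_{t=1}^T\Big(X_t^\alpha-\E_tX_t^\alpha-\eta\,\E_t(X_t^\alpha)^2\Big)\le\frac{\log|\mathcal A|}{\eta}.
\]
\end{lemma}

\begin{lemma}\label{lem:mono}
In every game, $\Reg_T$ is nondecreasing in $T$.
\end{lemma}

\begin{lemma}\label{lem:pspace}
$\Gap_c$ is in $\PSPACE$ for every $c>0$.
\end{lemma}

\subsection{Short certificates from i.i.d.\ distributions}

To place $\Gap_1$ in $\NP$, we need a version of the comparison in \cite{FLMS} whose lower bound can be checked deterministically. A violation of the Bernstein condition serves this purpose; see \cite{vanErven} for the role of this condition in fast rates. Write $\mathcal E_p(f)=\E_p\ell(Z,f)-\Phi(p)$. We call $(p,f,f')$ a \emph{$\kappa$-witness} if
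\[
\E_p\big(\ell(Z,f)-\ell(Z,f')\big)^2>\kappa\big(\mathcal E_p(f)+\mathcal E_p(f')\big)+\kappa^2/T .
\]

\begin{lemma}\label{lem:witness}
Let $\kappa\ge64$. If there is a $\kappa$-witness, then $\Reg_T\ge\kappa/256$. If there is none, then $\Reg_T\le4\kappa d\log(T+1)$.
\end{lemma}

\begin{proof}
Given a witness, put $\delta=\ell(\cdot,f)-\ell(\cdot,f')$, $V=\E_p\delta^2\le1$, $x=\mathcal E_p(f)+\mathcal E_p(f')$ and $n=\lfloor\kappa^2/(256V)\rfloor$. Then $n\le T$, $|\E_p\delta|\le x<V/\kappa$, and $nx\le\kappa/256$. Let $S=\sum_{t\le n}\delta(Z_t)$ for an i.i.d.\ sample from $p$, and let $S_0=S-\E S$. Its variance $\sigma^2$ is at least $nV/2\ge\kappa^2/1024\ge4$, so $\E S_0^4\le4\sigma^2+3\sigma^4\le4\sigma^4$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E|S_0|\ge(\E S_0^2)^{3/2}/(\E S_0^4)^{1/2},
\end{equation}
and the right side is at least $\sigma/2\ge\kappa/64$. Comparing with the better of $f$ and $f'$, and using Lemma~\ref{lem:mono},
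\[
\Reg_T\ge\Reg_n(p^n)\ge\tfrac12\big(\E|S|-nx\big)\ge\tfrac12\big(\E|S_0|-2nx\big)\ge\kappa/256 .
\]

Now suppose there is no witness, and fix $\jp$. Choose at most $T^d$ actions whose loss vectors approximate every loss vector to within $1/T$ in each coordinate. Let $f^t$ attain $\Phi(p_t)$, and for a chosen action $f$ put $X_t=\ell(Z_t,f^t)-\ell(Z_t,f)$. Since $(p_t,f,f^t)$ is not a witness, $\E_tX_t+\kappa^{-1}\E_tX_t^2\le\kappa/T$. Lemma~\ref{lem:mart} with $\eta=1/\kappa$ gives $\Reg_T(\jp)\le\kappa d\log T+\kappa+1\le4\kappa d\log(T+1)$.
\end{proof}

\begin{corollary}\label{cor:np}
$\Gap_c$ is in $\NP$ for every $c\ge1$.
\end{corollary}

\begin{proof}
Put $\kappa=512s$. The certificate is a rational $\kappa$-witness, which is checked by solving one linear program. By Lemma~\ref{lem:witness}, a NO instance has no $\kappa$-witness and a YES instance has a $2\kappa$-witness.

In the latter case, move $p$ by at most $1/T$ in $\ell_1$ and each loss vector by at most $1/T$ in $\ell_\infty$. This changes $V$ by at most $5/T$ and $x$ by at most $6/T$, so the result is still a $\kappa$-witness. By Carath\'eodory's theorem, each loss vector comes from a convex combination of at most $d+1$ vertices of $\F$. Rounding the weights and $p$ gives a certificate of polynomial length.
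\end{proof}

\section{From Formulas to Convex Games}\label{sec:game}

We now encode the transcripts of an interaction as the vertices of a cube.

\begin{definition}
A \emph{coin formula} has variables $\theta_1,\dots,\theta_M\in\{\pm1\}$, where $M\ge6$, a nonempty set $J\subseteq\{2,\dots,M\}$ of \emph{coins}, and at most $M$ constraints. A constraint is a nonempty set $C$ of variables together with a nonempty set $\Sat(C)\subseteq\{\pm1\}^C$ of allowed values. A prefix is \emph{live} if it satisfies all constraints whose variables it contains.
\begin{itemize}
\item The formula is \emph{winnable} if each variable outside $J$ can be chosen as a function of the earlier variables so that all constraints hold, whatever the values of the coins.
\item The formula is \emph{$k$-predictable} if there is a map $\pi$ from prefixes to $\{\pm1\}$ such that every live prefix $v$ contains at most $k$ coins $j$ with $v_j\ne\pi(v_{<j})$.
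\end{itemize}
\end{definition}

The map $\pi$ need not be efficiently computable. We shall build a game whose regret is at least of order $|J|$ in the first case and at most of order $(k+1)\log M$ in the second.

\subsection{The construction}

Let $\gamma$ be the reciprocal of an integer that is at least $M$, and set
\[
a=\frac{\gamma}{M^3},\qquad \lambda=\frac{a\gamma}{6},\qquad N=\frac1{9\lambda^2}=\frac{4M^6}{\gamma^4},\qquad T=|J|\,N .
\]
The action set is $\F=[-1,1]^M$. Define
\[
\Pi_j(f)=\sum_{i<j}(1-f_i^2)+\sum_{C\subseteq\{1,\dots,j-1\}}\ \min_{v\in\Sat(C)}\|f_C-v\|_1,
\qquad
\beta_y(x)=\lambda(1-yx)+\lambda^2x^2,
\]
where the second sum runs over constraints. There are two kinds of outcomes.
\begin{itemize}
\item A \emph{check} $(i,\sigma)$, for $i\le M$ and $\sigma=\pm1$, has loss $\gamma(e+e^2)$, where $e=1-\sigma f_i=|f_i-\sigma|$.
\item A \emph{bet} $(j,y)$, for $j\in J$ and $y=\pm1$, has loss $\big(\beta_y(f_j)-a\,\Pi_j(f)\big)_+$.
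\end{itemize}
Thus $2M\le d\le4M$. On the cube, the $\ell_1$ distance to a vertex is affine. Hence $\Pi_j$ is concave and all the losses are convex. On $[-1,1]$ we have $0\le\beta_y\le3\lambda$ and $|\beta_y'|\le2\lambda$. Moreover,
\begin{equation}\label{eq:lip}
|\Pi_j(f)-\Pi_j(f')|\le2M\,\|f_{<j}-f'_{<j}\|_1 .
\end{equation}
It follows that all losses lie in $[0,6\gamma]$ and are $5\gamma$-Lipschitz in $\ell_\infty$.

The player can escape a bet on coin $j$ by moving any earlier coordinate away from a live prefix. To prevent this, the adversary must accompany the bet with checks on all earlier coordinates, and these checks also bind the comparator. The next lemma shows how small a move suffices to escape.

\begin{lemma}\label{lem:active}
If $f_{<j}$ is a live prefix, then $\Pi_j(f)=0$. If $\beta_y(f_j)\ge a\,\Pi_j(f)$, then $v=\sign(f_{<j})$ is live and $\|f_{<j}-v\|_1\le\gamma/2$.
\end{lemma}

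\begin{proof}
The first claim is immediate. For the second, $\Pi_j(f)\le3\lambda/a=\gamma/2$, and $|f_i-v_i|\le1-f_i^2$. This gives the bound on the distance. It also shows that, for each constraint $C$ within the prefix, $v_C$ is at distance at most $\gamma/2<2$ from a point of $\Sat(C)$, and so equals that point.
\end{proof}

\subsection{A lower bound for winnable formulas}

\begin{theorem}\label{thm:lower}
If the formula is winnable, then $\Reg_T\ge|J|/13$.
\end{theorem}

\begin{proof}
The adversary builds $\theta$ from left to right, following the winning rule outside $J$. At a coin $j$ it plays a stage of $N$ i.i.d.\ rounds. In each round, with probability $1/2$ it plays the bet $(j,y)$ with $y$ uniform. Otherwise it plays the check $(i,\theta_i)$ with $i<j$ uniform. It then sets $\theta_j=\sign(Y_j)$, where $Y_j$ is the sum of the labels $y$ in the stage.

The prefix $\theta_{<j}$ is live. Put $u=\|f_{<j}-\theta_{<j}\|_1$. By Lemma~\ref{lem:active} and \eqref{eq:lip}, the expected loss of any action $f$ in a round of this stage is at least
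\begin{equation}\label{eq:round}
\frac12\,(\lambda-2aMu)+\frac{\gamma u}{2M}\ \ge\ \frac\lambda2 .
\end{equation}
The final vector $\theta$ has zero loss on all the checks played. Its expected loss on the bets of the stage is $\frac N2(\lambda+\lambda^2)-\lambda\E|Y_j|$. Since $\E Y_j^2=N/2$ and $\E Y_j^4\le3(N/2)^2$, the inequality \eqref{eq:holder} gives $\E|Y_j|\ge\sqrt{N/6}$. Each stage therefore contributes at least
\[
\lambda\sqrt{N/6}-\frac{\lambda^2N}{2}=\frac1{3\sqrt6}-\frac1{18}>\frac1{13}
\]
to the $\jp$-regret.
\end{proof}

\subsection{An upper bound for predictable formulas}

Here we follow the method of \cite{AABR}: we bound the $\jp$-regret of every process, and never construct a player.

\begin{theorem}\label{thm:upper}
If the formula is $k$-predictable, then
\[
\Reg_T\le\big(130\,\gamma M+8(k+1)\big)\log(4MT).
\]
If there is no live prefix of length $j-1$ for any $j\in J$, the term $8(k+1)$ may be omitted.
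\end{theorem}

\begin{proof}
Fix $\jp$. Restricting the comparator to the grid $G$ of vectors whose coordinates are multiples of $1/T$ changes the regret by at most $5\gamma$.

\emph{Step 1: curvature.} For a bet $z=(j,y)$, write the loss as $\max_{w\in[0,1]}w(\beta_y(f_j)-a\Pi_j(f))$. With one weight for each bet, the $p_t$-expected loss becomes a function that is convex in $f$ and affine in the weights. Let $(f^t,w_t)$ be a saddle point, chosen as a function of $p_t$. Define $\tilde\ell_t=\ell$ on checks, and $\tilde\ell_t(z,f)=w_t(z)(\beta_y(f_j)-a\Pi_j(f))$ on bets. From now on we consider only outcomes in the support of $p_t$. Then $\tilde\ell_t\le\ell$, with equality at $f^t$, and $f^t$ minimizes $\E_t\tilde\ell_t(Z_t,\cdot)$. Hence
\begin{equation}\label{eq:start}
\Reg_T(\jp)\le5\gamma+\E\max_{f\in G}\sum_{t=1}^TX_t,\qquad X_t=\tilde\ell_t(Z_t,f^t)-\tilde\ell_t(Z_t,f).
\end{equation}
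Abbreviate $w=w_t(Z_t)$ and define
\[
\begin{array}{lll}
H_t=\gamma(f_i-f_i^t)^2,& H_t'=0&\text{if $Z_t$ is a check $(i,\sigma)$,}\\[2pt]
H_t=aw\,\|f_{<j}-f^t_{<j}\|_2^2,\quad& H_t'=\lambda^2w\,(f_j-f_j^t)^2\quad&\text{if $Z_t$ is a bet $(j,y)$.}
\end{array}
\]
The function $\tilde\ell_t(Z_t,f)-H_t-H'_t$ is convex in $f$, and $H_t+H_t'$ vanishes to second order at $f^t$. The optimality of $f^t$ therefore gives
\begin{equation}\label{eq:curv}
\E_tX_t\le-\E_t(H_t+H_t').
\end{equation}

\emph{Step 2: a short description of the comparator's bets.} Fix $f\in G$ and let $\theta=\sign(f)$. Let $j^*$ be the largest $j\le M$ such that $\theta_{<j}$ is live and $\|f_{<j}-\theta_{<j}\|_\infty\le\gamma$; the index $j=1$ qualifies. The set
\[
I=\{j^*\}\cup\{j\in J:\ j<j^*,\ \theta_j\ne\pi(\theta_{<j})\}
\]
has at most $k+1$ elements. For $j\in J$ put
\[
x_j^t=\begin{cases}f_j&\text{if }j\in I,\\ \pi(\sign f^t_{<j})&\text{otherwise.}\end{cases}
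\]
These numbers are determined before round $t$, and they depend on $f$ only through $(I,f_I)$. Let $D_t=\lambda^2w(f_j-x_j^t)^2$ if $Z_t$ is a bet $(j,y)$, and $D_t=0$ otherwise. We claim that
\begin{equation}\label{eq:key}
D_t\le aH_t+\lambda^2\gamma^2 .
\end{equation}
We may assume that $Z_t=(j,y)$ is a bet with $w>0$. At the saddle point this forces $\beta_y(f_j^t)\ge a\Pi_j(f^t)$. By Lemma~\ref{lem:active}, $v=\sign(f^t_{<j})$ is live and lies within $\gamma/2$ of $f_{<j}^t$. There are two cases.
\begin{itemize}
\item Suppose $\|f_{<j}-f_{<j}^t\|_\infty\le\gamma/2$. Then $\|f_{<j}-v\|_\infty\le\gamma$, so $\theta_{<j}=v$ and $j\le j^*$. If $j\in I$, then $D_t=0$. If not, then $j<j^*$ and $x_j^t=\pi(v)=\theta_j$, so $|f_j-x_j^t|\le\gamma$.
\item Otherwise $H_t\ge aw\gamma^2/4$, and $D_t\le4\lambda^2w\le16\lambda^2H_t/(a\gamma^2)\le aH_t$.
\end{itemize}
This proves \eqref{eq:key}.

\emph{Step 3: two martingales.} Let $V_t=w(\beta_y(f^t_j)-\beta_y(x_j^t))$ on bets and $V_t=0$ on checks, and let $U_t=X_t-V_t$. On checks, $U_t^2\le25\gamma H_t$. On bets,
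\[
U_t=aw\big(\Pi_j(f)-\Pi_j(f^t)\big)+w\big(\beta_y(x_j^t)-\beta_y(f_j)\big).
\]
By \eqref{eq:lip} and the Cauchy--Schwarz inequality, the square of the first term is at most $4M^3aH_t=4\gamma H_t$. The square of the second is at most $4D_t$. Together with \eqref{eq:key}, this gives in all cases
\[
U_t^2\le60\gamma H_t+8\lambda^2\gamma^2,\qquad V_t^2\le8H_t'+8D_t\le8H_t'+4H_t+8\lambda^2\gamma^2 .
\]
Take $\eta_1=1/(120\gamma)$ and $\eta_2=1/8$. Then $\eta_1U_t^2+\eta_2V_t^2\le H_t+H_t'+\lambda^2\gamma$, and \eqref{eq:curv} yields
\[
X_t\le\big(U_t-\E_tU_t-\eta_1\E_tU_t^2\big)+\big(V_t-\E_tV_t-\eta_2\E_tV_t^2\big)+\lambda^2\gamma .
\]
Since $|U_t|\le10\gamma$ and $|V_t|\le3\lambda$, Lemma~\ref{lem:mart} applies to each bracket. The process $(U_t)$ is indexed by $f\in G$, which takes $(2T+1)^M$ values. The process $(V_t)$ is indexed by $(I,f_I)$, which takes at most $(4MT)^{k+1}$ values. Also $T\lambda^2\gamma\le\gamma M/9$. Substituting in \eqref{eq:start},
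\[
\Reg_T(\jp)\le5\gamma+120\gamma M\log(2T+1)+8(k+1)\log(4MT)+\gamma M/9 ,
\]
and Proposition~\ref{prop:dual} gives the stated bound. If no coin is preceded by a live prefix, Lemma~\ref{lem:active} forces $w=0$ on every bet. Then $V_t=0$ and the third term disappears.
\end{proof}

\section{Proofs That Survive the Fixing of Coins}\label{sec:protocol}

It remains to show that winnable and predictable formulas are hard to tell apart. We reduce from the truth of quantified Boolean formulas, which is $\PSPACE$-complete.

\begin{theorem}\label{thm:protocol}
For every $\varepsilon>0$ there is a polynomial-time map from quantified Boolean formulas $\psi$ to coin formulas with $|J|\ge M^{1-\varepsilon}$ whose constraints involve at most three variables each. If $\psi$ is true, the coin formula is winnable. If $\psi$ is false, it is $\lfloor M^\varepsilon\rfloor$-predictable.
\end{theorem}

The usual interactive proof for $\PSPACE$ is far from this. A prover who fixes a single challenge can turn a false claim into a true one, and all later coins are then free. We make two changes. Claims are never discarded, and the coins of each challenge are themselves the coins of a smaller copy of the protocol.

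\subsection{Arithmetization}

We use the following form of the arithmetization of Shamir \cite{Shamir}, due to Shen \cite{Shen}.

\begin{proposition}[\cite{Shamir,Shen}]\label{prop:arith}
Given $\psi$, there are integers $1\le m,r\le n=\mathrm{poly}(|\psi|)$ and polynomials $P_0,\dots,P_r$ over $\mathbb F_2$, in $m$ variables and of total degree at most $n$, with the following properties. The value $P_0(0)$ is $1$ if $\psi$ is true and $0$ otherwise. The polynomial $P_r$ has an arithmetic circuit of size at most $n$. For each $i<r$ there is a variable $x_u$ such that $P_i(x)$ is a specified one of
\begin{equation}\label{eq:rec}
AB,\qquad 1-(1-A)(1-B),\qquad (1-x_u)A+x_uB,
\end{equation}
where $A$ and $B$ are the values of $P_{i+1}$ at $x$ with $x_u$ set to $0$ and to $1$. The circuit and these specifications can be computed in polynomial time.
\end{proposition}

\subsection{A protocol that keeps its claims}

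Let $b\ge n$ and $D=2bn$. Let $\K$ be a field of characteristic two with fixed distinct elements $\tau_1,\dots,\tau_{2b}$. The verifier keeps lists $S_0,\dots,S_r$. An entry $(x,\alpha)$ of $S_i$ is the claim that $P_i(x)=\alpha$. Initially $S_0$ holds the claim $(0,1)$ and the other lists are empty. There are $b$ rounds. Each round treats in parallel all $i<r$ for which $S_i$ is nonempty at its start, and combines the claims in a list by the standard device of passing a curve through them.
\begin{enumerate}
\item Let $(x_u,\alpha_u)$ be the entries of $S_i$, and let $\chi_i:\K\to\K^m$ be the curve of degree less than $|S_i|$ with $\chi_i(\tau_u)=x_u$. The prover sends a polynomial $q_i$ of degree at most $D$. The verifier tests that $q_i(\tau_u)=\alpha_u$ for all $u$.
\item One challenge $\xi\in\K$ is produced.
\item The prover sends values $A$ and $B$ for the point $x=\chi_i(\xi)$. The verifier tests that they give $q_i(\xi)$ in \eqref{eq:rec}, and appends the two corresponding claims to $S_{i+1}$. Claims appended to $S_r$ are tested at once by evaluating $P_r$.
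\end{enumerate}
The lengths of the lists do not depend on the messages and never exceed $2b$. If $\psi$ is true, a prover who sends $q_i=P_i\circ\chi_i$ and the true values $A,B$ passes every test, whatever the challenges.

\begin{lemma}\label{lem:list}
Suppose $\psi$ is false. In each round, if all tests through step~1 have been passed, the transcript so far determines a set $\Lambda\subseteq\K$ with $|\Lambda|\le D$. These sets have the following property: in any partial run that passes all its tests, at most $n-1$ completed rounds have $\xi\notin\Lambda$.
\end{lemma}

\begin{proof}
Let $i$ be the largest index for which $S_i$ contains a false claim at the start of the round. It exists because of $S_0$, it never decreases, and it is less than $r$ as long as all tests are passed. After step~1, the polynomials $q_i$ and $P_i\circ\chi_i$ differ at the parameter of the false claim. Both have degree at most $D$, so the set $\Lambda$ on which they agree has at most $D$ elements. If $\xi\notin\Lambda$ and step~3 is passed, then one of $A,B$ is wrong, and the index increases. This can happen at most $r-1$ times.
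\end{proof}

No randomness was assumed of the challenges. The lemma holds even if the prover chooses all of them.

\subsection{Nesting the protocol}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:protocol}}]
Let $h$ be a constant to be chosen from $\varepsilon$, and put $b=n^h$. By increasing $n$, we may assume it is large in terms of $h$. We define protocols $\mathcal P_0,\dots,\mathcal P_h$, where $\mathcal P_l$ uses $b^l$ coins. The protocol $\mathcal P_0$ consists of a single coin. For $l\ge1$, $\mathcal P_l$ is the protocol above for $\psi$, over the field
\[
\K_l=\mathbb F_2[X]/(X^{\omega}+X^{\omega/2}+1),
\]
where $\omega\in[b^l,3b^l)$ is twice a power of $3$. This trinomial is irreducible \cite{vanLint}. In step~2 of each round we run a fresh copy of $\mathcal P_{l-1}$. Its coins, read as bits and padded with zeros, form the challenge $\xi$.

\emph{The formula.} List all message bits and coins of $\mathcal P_h$ in the order in which they occur. Implement each computation of the verifier by a Boolean circuit of fan-in two, and insert one variable for each gate at the time of that computation. Add one constraint for each gate, and one for each test requiring that it succeed. Pad with unconstrained variables so that there are at least as many variables as constraints. A live prefix then describes a partial run that has passed all its completed tests. If $\psi$ is true, the honest prover shows that the formula is winnable.

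\emph{Its size.} Apart from its subprotocols, a copy of $\mathcal P_l$ involves $b^{O(1)}$ field elements and field operations, with an absolute constant in the exponent. The interpolation coefficients depend only on the $\tau_u$ and are computed by the reduction. By fast polynomial multiplication \cite{Schonhage}, each operation has an efficiently constructible circuit of size $O(\omega\log^2\omega)$. There are $b^{h-l}$ copies of $\mathcal P_l$. Hence
\[
|J|=b^h\le M\le b^{h+C_1}
\]
for an absolute constant $C_1$, and the reduction takes polynomial time.

\emph{The predictor.} Suppose $\psi$ is false. We construct a predictor for $\mathcal P_l$ that makes at most $k_l$ mistakes on every live prefix, starting from $k_0=1$. In each round of $\mathcal P_l$, take the set $\Lambda$ of Lemma~\ref{lem:list}, and consider the coin strings that encode an element of $\Lambda$. As in the halving algorithm \cite{Littlestone}, predict the next coin by majority among those strings that agree with the coins seen in this round. This makes at most $1+\log_2D$ mistakes in the round. Once no such string remains, use the predictor of the current copy of $\mathcal P_{l-1}$ for the rest of the round.

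Along a live prefix, the second predictor is needed in at most $n-1$ completed rounds and one unfinished round. Therefore
\[
k_l\le b\,(1+\log_2D)+n\,k_{l-1},\qquad\text{so}\qquad k_h\le n^h\big(1+b(1+\log_2D)\big)\le b^3 .
\]
Choosing $h\ge(C_1+3)/\varepsilon$ gives $|J|\ge M^{1-\varepsilon}$ and $k_h\le M^\varepsilon$.
\end{proof}

\section{Hardness for Polyhedral Games}\label{sec:hard}

The games of Section~\ref{sec:game} have piecewise quadratic losses. We first make them linear.

\begin{lemma}\label{lem:lp}
Consider the game of a coin formula whose constraints involve at most three variables, with all losses multiplied by a rational $\rho\in[1,1/(6\gamma)]$. In time polynomial in $M$, $T$ and the length of $\rho$, one can construct a polyhedral game with the same outcomes whose minimax regret differs by at most $1$.
\end{lemma}

\begin{proof}
Add variables $s_i\in[0,1]$, with $s_i\ge2\tau f_i-\tau^2$ for every multiple $\tau$ of $1/T$ in $[-1,1]$. Add variables $r_C\ge0$, with $r_C\le\sum_{i\in C}(1-v_if_i)$ for every $v\in\Sat(C)$. In the expressions $\gamma(2-3\sigma f_i+f_i^2)$ for checks and $\beta_y(f_j)-a\Pi_j(f)$ for bets, replace each $f_i^2$ by $s_i$ and each minimum by $r_C$. For every outcome $z$, add a variable $u_z\in[0,1]$ that is at least $\rho$ times the resulting affine expression. The new loss of $z$ is the coordinate $u_z$.

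Every $f$ extends to a feasible point with $u_z=\rho\,\ell(z,f)$ for all $z$. Conversely, feasibility implies $s_i\ge f_i^2-1/T^2$. In each scaled expression the coefficients of the $s_i$ are nonnegative and sum to at most $1$, and those of the $r_C$ are nonpositive. So $u_z\ge\rho\,\ell(z,f)-1/T^2$ at every feasible point. The two functionals $\Phi$ thus differ by at most $1/T^2$, and Proposition~\ref{prop:dual} completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Membership is given by Lemma~\ref{lem:pspace} and Corollary~\ref{cor:np}. In both reductions we may assume that $M$ is large in terms of $c$.

Let $c<1$. Apply Theorem~\ref{thm:protocol} with a rational $\varepsilon\in(0,(1-c)/3]$, form the game with $\gamma=1/M$, and apply Lemma~\ref{lem:lp} with $\rho=1$. Then $T\le4M^{11}\le d^{11}$. If $\psi$ is false, Theorem~\ref{thm:upper} gives $\Reg_T\le s$ for an explicit integer $s=O(M^\varepsilon\log M)$. If $\psi$ is true, Theorem~\ref{thm:lower} gives
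\[
\Reg_T\ge M^{1-\varepsilon}/13-1\ge5000\,d^{\,c}\log(T+1)\cdot s .
\]

Let $c\ge1$. We reduce from 3-SAT. Pad the given formula so that it has $M-1$ variables and at most $M$ clauses, and append one coin. Take $\gamma=M^{-\lceil c\rceil-2}$ and $\rho=1/(6\gamma)$, so that $T$ is polynomial in $M$. If the formula is unsatisfiable, the last statement of Theorem~\ref{thm:upper} gives $\Reg_T\le s$ with $s=O(M\log M)$. If it is satisfiable, the coin formula is winnable and $\Reg_T\ge M^{\lceil c\rceil+2}/78-1$, which again exceeds the YES threshold.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:main}}]
In each case we decide $\Gap_c$ in the smaller class.

(a) NO instances have $\Psi\le2s$, and YES instances have $\Psi>2s$.

(b) Consider the statement that there is a circuit of the given size which, on every sequence, plays points of $\F$ and has regret at most $2d^cs$. This is a $\Sigma_2^p$ statement. It holds on NO instances by assumption. It fails on YES instances, where $\Reg_T>2d^cs$. The claim follows because $\PSPACE$ is closed under complement.

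(c) Merlin sends a circuit for the conditional probabilities, and any invalid output is read as the uniform distribution. Arthur simulates the process, evaluates $\Phi$ by linear programming, and estimates $\Reg_T(\jp)$ to within $1/2$ from $O(T^2)$ runs. On a NO instance every circuit has $\jp$-regret at most $s$. On a YES instance some circuit has $\jp$-regret at least $s+2$.
\end{proof}

Part (b) extends to randomized circuits. Since the losses are linear, we may average the actions over polynomially many fixed random seeds. By Hoeffding's inequality and a union bound over the $d^T$ sequences, some choice of seeds adds at most $1$ to the expected regret on every sequence, which does not affect the argument.

\section{An Unconditional Bound for Black-Box Players}

The same games give a lower bound without complexity assumptions, for players that observe the outcomes but learn about the loss only by evaluating it. The construction hides a chain of keys, in the spirit of Blum's separation of batch learning from mistake-bounded learning \cite{Blum}.

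\begin{theorem}
There are absolute constants $C_2,c_2>0$ such that the following holds for all $d\ge24$ and $Q\ge1$. There are a horizon $T\le d^{11}$ and a family of games, with a common action set and a common set of at most $d$ outcomes, each of which has $\Reg_T\le C_2\log d$. Yet every randomized player that evaluates the loss at most $Q$ times has expected regret at least $c_2\,d/\log(Qd)-2$ on some game in the family and some sequence.
\end{theorem}

\begin{proof}
Let $M=\lfloor d/4\rfloor$, $\gamma=1/M$, $L=\lceil\log_2(Qd^{11})\rceil$ and $B=\lfloor(M-1)/(L+1)\rfloor$. We may assume $B\ge1$, since otherwise the claimed lower bound is negative for small $c_2$. After the first variable, place $B$ blocks, each consisting of a coin followed by a key of $L$ variables. Each block carries one constraint with a single allowed value, and the family consists of all choices of these values. Predicting the allowed value of each coin can fail, on a live prefix, only in an unfinished block. So each formula is $1$-predictable, and Theorem~\ref{thm:upper} gives $\Reg_T\le C_2\log d$.

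Draw the keys independently and uniformly, set the variables outside the blocks to $1$, and generate the outcomes and coins as in the proof of Theorem~\ref{thm:lower}. Let the resulting $\theta$ define the allowed values. This gives a joint distribution of a game and a sequence.

Now simulate the player, with one change. During the stage of block $i$, answer every query about a bet on a later coin by $0$. The remaining queries depend only on the blocks before $i$. So, given these blocks and the past, the simulated action is independent of the current outcome, and \eqref{eq:round} applies. The simulated player therefore has expected regret at least $B/13$.

By Lemma~\ref{lem:active}, an altered answer at a point $f$ is wrong only if $\sign(f)$ agrees with the key of block $i$. This key is independent of everything the simulated player has seen. Hence the real and simulated runs coincide except with probability $Q2^{-L}$, and the real player has expected regret at least $B/13-TQ2^{-L}\ge B/13-1$. Some game and sequence attain this average.
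\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_te^{\eta X_t^\alpha}\le\exp\big(\eta\E_tX_t^\alpha+\eta^2\E_t(X_t^\alpha)^2\big)$. So the sum $S^\alpha$ in the statement satisfies $\E e^{\eta S^\alpha}\le1$. By Jensen's inequality, $\eta\,\E\max_\alpha S^\alpha\le\log\E\sum_\alpha e^{\eta S^\alpha}\le\log|\mathcal A|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Extend a process of length $T$ by drawing $Z_{T+1}$ from $\hat P_T$. The sum of minimal expected losses grows by $\Phi(\hat P_T)$. The minimal cumulative loss grows by at most the same amount in expectation, as we see by keeping the old minimizer. So the $\jp$-regret does not decrease, and Proposition~\ref{prop:dual} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pspace}]
Define $W(z_1,\dots,z_T)=-\min_f\sum_t\ell(z_t,f)$ and, for $t<T$,
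\[
W(z_1,\dots,z_t)=\min_{f\in\F}\max_{z\in\Z}\big[\ell(z,f)+W(z_1,\dots,z_t,z)\big].
\]
Then $\Reg_T$ is the value of $W$ at the empty sequence. Each step is a linear program whose value is $1$-Lipschitz, in $\ell_\infty$, in the $d$ values below it. Evaluate the recursion depth first, rounding every value to a multiple of $1/(T+1)$. This stores $d$ short numbers on each of $T$ levels and finds $\Reg_T$ to within $1$, which separates YES from NO instances.
\end{proof}

\end{document}
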